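# Fueling Rate-Independent Chemical Reaction Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-competitive chemical reaction networks (CRNs) implement ReLU neural networks with very few reactions, but the material those reactions turn over can grow exponentially with depth. We ask how much of this *fuel* is necessary. We show that the least fuel needed to compute a function is a norm, which measures how small two concave functions can be if their difference is the given function. Up to a factor of two, the same bound holds for every rate-independent CRN, and it is exponential for some small neural networks. We then show that depth itself need not cost fuel. Every $L$-Lipschitz ReLU network on $d$ inputs can be implemented to accuracy $\varepsilon$ by a non-competitive CRN with fuel $O(d^2L^2/\varepsilon)$, whatever its size and depth. The dependence on $L$ and $\varepsilon$ is optimal. For functions interpolated from a grid, the implementation is exact and its fuel is worst-case optimal in all parameters. The number of reactions is polynomial for polylogarithmic depth and quasi-polynomial for any depth. The construction runs the sum-check protocol in stoichiometry.

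**Significance.** A chemical computer stops when its reagents run out. If it must be correct at all reaction rates, it must be stocked for the most wasteful rates. We determine that stock from the shape of the function being computed. We also show that a long computation can be reorganized to need no more material than the worst function of the same steepness does, up to a factor proportional to the number of inputs.

---

Synthetic reactions draw on a finite supply. In DNA strand displacement, for example, each occurrence of a formal reaction uses up complexes that were prepared in advance [1]. A chemical program therefore has two costs: the number of reactions to design, and the amount of material that passes through them.

Vasic, Chalk, Luchsinger, Khurshid and Soloveichik [2] made the first cost very small. Their non-competitive CRNs implement a binary-weight ReLU network with one bimolecular reaction per node. A value is the difference between two concentrations, called rails, and a ReLU is
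$$X^+\to M+Y^+,\qquad M+X^-\to Y^-.$$
This module forwards its whole positive rail even when its output is zero. If every neuron has two incoming weights equal to $+1$, unit inputs put at least $2^D$ on the positive rails of layer $D$, however small the represented values are. Is this growth caused by the translation, by non-competition, or by rate independence itself?

We first determine the fuel a function needs when the number of reactions is unlimited. The answer depends on how much the function bends. Competition, catalysts, feedback and cancellation of rails together save at most a factor of two.

We next ask whether little fuel is compatible with few reactions. Direct constructions give either a compact CRN whose fuel is exponential in the depth, or a frugal CRN whose size is exponential in the number of inputs. Our main construction avoids both exponentials. It makes all intermediate signals share one negative rail, and uses an interactive proof to evaluate a deep circuit without amplifying that rail. Finally, we apply this construction to Lipschitz neural networks.

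## 1. Chemical Reaction Networks

We use the model of [2, 3]. Reaction $j$ has a reactant vector $\mathbf r_j\ne\mathbf 0$ and a product vector $\mathbf p_j$ of nonnegative integers. The stoichiometry matrix $\mathbf M$ has columns $\mathbf p_j-\mathbf r_j$. A *state* is a nonnegative real vector of concentrations.

A *segment* leads from a state $\mathbf a$ to a state $\mathbf a+\mathbf M\mathbf u$, where $\mathbf u\ge0$ uses only reactions whose reactants are all present in $\mathbf a$. A *path* is a finite sequence of segments, and its *flux* is the sum of their vectors $\mathbf u$. A state is *static* if no reaction has all its reactants present.

An input $\mathbf x\in[0,1]^d$ gives the initial concentrations of $X_1,\dots,X_d$. The other species start at fixed rational concentrations $\mathbf c_0$. We write $\mathbf a(\mathbf x)$ for the whole initial state. The *output* of a state is the concentration of $Y^+$ minus that of $Y^-$, where $Y^\pm$ are non-input species. This includes single-rail output, where $Y^-$ never appears.

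A CRN *stably computes* $f$ if every path from $\mathbf a(\mathbf x)$ can be extended to a state whose output is $f(\mathbf x)$ and can no longer change. This is the usual minimal requirement for rate independence [3], and our lower bounds assume nothing more.

**Definition 1.** *Fuel.* The fuel of a CRN is the supremum of
$$\|\mathbf c_0\|_1+\sum_j u_j\|\mathbf p_j\|_1$$
over all inputs $\mathbf x$ and all fluxes $\mathbf u$ of paths from $\mathbf a(\mathbf x)$.

Thus fuel is everything supplied or produced, apart from the input. If reactions have at most two products, it agrees with $\|\mathbf c_0\|_1$ plus the largest total flux, up to a factor of two and an additive $d$.

Our constructions lie in a much smaller class. Call a CRN a *cascade* if:

- each species is a reactant of at most one reaction;
- $Y^+$ and $Y^-$ are never reactants;
- the reactions can be ordered so that the reactants of each are produced only by earlier ones.

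Cascades are non-competitive, composable and feed-forward in the sense of [2]. By Theorem 1 of [2], they converge under mass-action kinetics for all rate constants. A CRN is *elementary* if every reaction has at most two reactant molecules and two product molecules.

## 2. Measuring Fuel by Concavity

### A. Concave programs

Let $\mathcal K$ be the class of minima of finitely many affine functions with nonnegative rational coefficients and constant terms. Its members are nonnegative, nondecreasing and concave on the cube.

A *concave program* is a straight-line program that starts from its inputs and the constants $0$ and $1$, and uses the gates $a+b$, $\min(a,b)$ and $a/2$. Every gate computes a member of $\mathcal K$. Write $\mathbf 1$ for the all-ones input.

**Lemma 1.** *If a concave program with $S$ gates computes $g$ and $h$, then an elementary cascade with $O(dS)$ reactions stably computes $g-h$ with fuel at most $2(g(\mathbf 1)+h(\mathbf 1))+d+1$.*

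The proof is in SI Appendix A. Intermediate gates can run at low concentration, so only the two output rails matter. Dilution does not help with those rails, since they must be restored to full scale.

### B. The least fuel of a function

Differences of members of $\mathcal K$ include the rational affine functions and are closed under minimum and negation. By the max-min representation used in [2, 3], they are exactly the continuous piecewise rational affine functions on the cube.

**Definition 2.** *Rail norm.* For such a function $f$, let
$$\|f\|=\inf\{g(\mathbf 1)+h(\mathbf 1):\ g,h\in\mathcal K,\ f=g-h\text{ on }[0,1]^d\}.$$

In SI Appendix B we prove the following.

**Theorem 1.** *Let $f$ be continuous and piecewise rational affine on $[0,1]^d$.*

*(a) The infimum of the fuel of cascades that stably compute $f$ is $\|f\|$.*

*(b) Every CRN that stably computes $f$ has fuel at least $\|f\|/2$. More generally, if a CRN with finite fuel $\Phi$ stably computes a function within $\varepsilon$ of $f$, then some $f'$ within $\varepsilon$ of $f$ has $\|f'\|\le2\Phi$.*

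Distances between functions are in the supremum norm. Part (b) covers CRNs that cancel their rails by reactions $Z^+ + Z^-\to\varnothing$. Cancellation may save material when the rates are favorable, but it cannot bring the worst case below this bound. For a non-competitive CRN there are no favorable rates, since all paths to a static state have the same flux [2, Lemma 1].

### C. Bends cost fuel

Define the *bending* of a piecewise affine function on $[0,1]$ to be the sum of the absolute changes of its slope at points of $(1/4,3/4)$.

**Lemma 2.** *Let $\mathbf p\in[1/4,3/4]^d$. Suppose that for every $i$ and every $\omega\in\{0,1\}^{i-1}$, the function $t\mapsto f(\omega,t,p_{i+1},\dots,p_d)$ has bending at least $\kappa_i$. Then $\|f\|\ge\frac1{16}\sum_i\kappa_i$.*

The proof is in SI Appendix C. For an example, compose the tent map $1-|2x-1|$ with itself $k$ times, as in [4]. The result takes values in $[0,1]$ and has a ReLU network with $O(k)$ nodes. Its bending is at least $4^k/2$, so every CRN that stably computes it needs fuel at least $4^k/64$. Dividing it by $2^k$ makes it $1$-Lipschitz and still leaves a bound of $2^k/64$.

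Hence no exact translation of all ReLU networks can avoid exponential fuel. In this example the expense comes from exponentially fine detail in the function. We now show that once the resolution is limited, depth adds nothing to the fuel.

## 3. Exact Computation of Grid Functions

A function $F:\{0,\dots,N\}^d\to\mathbb R$ extends to the cube by
$$\widehat F(\mathbf x)=\int_0^1F(\lceil Nx_1-\theta\rceil,\dots,\lceil Nx_d-\theta\rceil)\,d\theta. \tag{1}$$
This is piecewise affine interpolation on the Freudenthal–Kuhn triangulation [5]. For $N=1$ it is the Lovász extension [6]. For example, the parity of $d$ bits extends to the alternating sum of the inputs in decreasing order.

Boolean circuits below have fan-in two, and logarithms are base two.

**Theorem 2.** *(a) Suppose $F$ takes dyadic values in $[0,1]$, whose binary digits are computed by a Boolean circuit of depth $D$ and size at most $s$, where $s\ge\max(16,dN)$. Then an elementary cascade stably computes $\widehat F$ with fuel $O(d^2N^2)$, using*
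$$s^{O(1+\log D/\log\log s)} \tag{2}$$
*reactions.*

*(b) If $dN\ge2$ and $F(\mathbf y)=(y_1+\dots+y_d)\bmod2$, then every CRN that stably computes $\widehat F$ has fuel $\Omega(d^2N^2)$.*

All implied constants are absolute. The bound (2) is polynomial when $D$ is polylogarithmic in $s$, and is always at most $s^{O(\log s/\log\log s)}$. So an arbitrary circuit needs no more fuel than parity does, up to a constant. We outline the construction here and give the proofs in SI Appendices D and E.

### A. Signals on a shared rail

Given $\mathbf t\in\mathbb R_{\ge0}^n$, sort its entries as $t_{(1)}\le\dots\le t_{(n)}$, breaking ties by index. Let $\mathbf b_k\in\{0,1\}^n$ indicate the $k$ smallest entries, and put
$$V_k=t_{(1)}+\dots+t_{(k)},\qquad \lambda_k=t_{(k+1)}-t_{(k)}.$$
The function $V_k$ is concave, since it is the least sum of $k$ entries. Every other choice of $k$ entries has sum at least $V_k+\lambda_k$.

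We represent a true statement about $\mathbf b_k$ by the amount $V_k$, and a false one by an amount that exceeds $V_k$ by at least some fraction of $\lambda_k$. Disjunction is then a minimum, and costs nothing. Conjunction is the difficulty. Adding two signals doubles the rail $V_k$, while averaging them halves the guaranteed gap. Either choice loses a factor of two at every layer.

### B. Circuits without amplification

Averaging loses little if a false statement makes nearly all the averaged statements false. Statements about polynomials have this property, because two distinct polynomials of low degree disagree almost everywhere. The sum-check protocol [7–9] reduces circuit evaluation to such statements. A choice by its prover becomes a minimum, and a random challenge becomes an average.

**Lemma 3.** *Let $P:\{0,1\}^n\to\{0,1\}$ have a circuit of depth $D$ and size at most $s$, where $s\ge\max(16,n)$. For $1\le k<n$, a concave program with number of gates bounded by (2) computes*
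$$\mathbf t\mapsto 2V_k+\lambda_kP(\mathbf b_k)\qquad\text{on }\mathbb R_{\ge0}^n.$$

The coefficient of $V_k$ is $2$ for every circuit. The formula is also exact, although the protocol has a soundness error: a final minimum with $V_{k-1}+V_{k+1}=2V_k+\lambda_k$ removes the error.

To obtain Theorem 2, we take the entries of $\mathbf t$ to be shifted copies of the scaled inputs. The integral (1) then becomes a sum over just $d+1$ consecutive gaps $\lambda_k$, each with a rail of size $O(dN^2)$.

## 4. Lipschitz ReLU Neural Networks

Call $f$ *$L$-Lipschitz* if $|f(\mathbf x)-f(\mathbf x')|\le L\max_i|x_i-x_i'|$. This is a condition on the function alone. The weights and intermediate values of a network computing it may be large.

**Theorem 3.** *Let $L\ge1$ and $0<\varepsilon\le1/16$ be rational.*

*(a) Suppose a ReLU network with $D$ layers and rational weights and biases computes an $L$-Lipschitz function $f:[0,1]^d\to[0,1]$. Let $s$ be at least the bit length of the network and at least $dL/\varepsilon$. Then an elementary cascade stably computes a function within $\varepsilon$ of $f$, with fuel $O(d^2L^2/\varepsilon)$ and number of reactions bounded by (2).*

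*(b) For some such $f$, computed by a network with $O(d\log(L/\varepsilon))$ nodes, every CRN that stably computes a function within $\varepsilon$ of $f$ has fuel at least $dL^2/(1024\varepsilon)$.*

A single application of Theorem 2 would give fuel $O(d^2L^2/\varepsilon^2)$. In SI Appendix F we instead add corrections on successively finer grids. A correction at mesh $1/N$ has height $O(L/N)$ and costs $O(d^2LN)$, so the total is dominated by the finest grid. We also show there that the bound in (b) is attained, up to a constant, when the number of reactions is unlimited.

## 5. Related Work

The functions computable independently of rates were characterized in [3]. Chalk et al. [10] showed that composable single-rail computation is restricted to superadditive functions. Theorem 1 can be read as a quantitative form of that restriction which applies to all CRNs. In discrete models, Doty and Heckmann [11] study CRNs whose executions are all finite, and Condon et al. [12] study the recycling of strands. We know of no earlier characterization of fuel for continuous rate-independent computation.

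Differences of convex functions are classical [13]. The rails of [2] parallel the tropical decomposition of neural networks [14]. Cepedello Boiso [15] studied the approximation of Lipschitz functions by such differences. The telescoping argument of Lemma 2 and the quadratic envelope in SI Appendix F use standard ideas from that subject.

Recent work studies the *size* of these decompositions under the name virtual extension complexity [16–18]. Our concave programs are scalar tropical circuits in the sense of [19], with minimum in place of maximum. The additional quantity controlled here is the *magnitude* of the two terms. Hrubeš [20] showed that a general computation can be carried out monotonically as a sufficiently small perturbation of a fixed easy function. Lemma 3 has a similar form, with a perturbation whose coefficient does not shrink with depth.

The protocol inside Lemma 3 is not new. It is sum-check [7], applied layer by layer as by Goldwasser, Kalai and Rothblum [9]. Its parameters follow the space-bounded verifiers of Fortnow and Lund [8]. Viewing such a verifier as a graph of choices and averages goes back to Condon and Ladner [21]. What we add is the representation by gaps between order statistics, which lets the protocol act exactly on continuous inputs with optimal fuel.

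## 6. Conclusion

The fuel needed for rate-independent computation is set by the rail norm, and non-competitive CRNs attain it. Some small ReLU networks have exponentially large norm. At a fixed resolution, however, the required fuel is independent of the size and depth of the computation, even for CRNs of quasi-polynomial size.

Two gaps remain. We do not know whether polynomially many reactions suffice at every depth. Our programs contain a gate for every message the prover could send, so protocols with long messages do not help directly. We also do not know whether compact CRNs need the extra factor $d$ in Theorem 3.

These are asymptotic results. The CRNs are much larger than those of [2], and we have not bounded their convergence time, which dilution lengthens.

## Supplementary Information Appendix

### A. Proof of Lemma 1

First consider any cascade. The flux of every path satisfies
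$$u_j\le\min_{Z:\,\mathbf r_j(Z)>0}\frac{\mathbf a(\mathbf x)(Z)+\sum_{i<j}\mathbf p_i(Z)u_i}{\mathbf r_j(Z)}.$$
Define $\mathbf u^*$ recursively by equality. By induction on $j$, every path has flux at most $\mathbf u^*$. Extending any path by running the reactions to exhaustion, in order, brings its flux to exactly $\mathbf u^*$ and ends in a static state. So the cascade stably computes the output of that state, and $\mathbf u^*$ determines its fuel.

Now translate the program gate by gate:

| Operation | Reactions |
|---|---|
| $c=a+b$ | $A\to C,\quad B\to C$ |
| $c=\min(a,b)$ | $A+B\to C$ |
| $c=a/2$ | $2A\to C$ |
| copy | $A\to A'+A''$ |

Every use of a value gets its own copy, and the constants are initial concentrations. This gives an elementary cascade with $O(S)$ reactions whose output rails are $g$ and $h$. Its fuel $\Phi_0$ is at most $2^{O(S)}$.

Choose $\nu=O(S)$ with $2^\nu\ge\Phi_0$. Put $\nu$ halving reactions after each input, and divide the initial constants by $2^\nu$. Put $\nu$ doubling reactions of the form $A\to2B$ before each output.

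The recursion for $\mathbf u^*$ is homogeneous, so the outputs are unchanged and the original part now uses fuel at most $1$. The halving chains produce at most $d$ in total. The doubling chains produce at most $2(g(\mathbf 1)+h(\mathbf 1))$. ∎

### B. Proof of Theorem 1

*Upper bound.* Let $f=g-h$ with $g,h\in\mathcal K$. Build a cascade for $g$ and $h$ as above, using $qA\to pB$ to multiply by $p/q$. Dilute by a large integer $K$, this time with the single reactions $KX_i\to X_i'$ and $Z^\pm\to KY^\pm$. The fuel is at most $g(\mathbf 1)+h(\mathbf 1)+(d+\Phi_0)/K$. Hence the infimum in (a) is at most $\|f\|$.

The lower bounds follow from one lemma.

**Lemma 4.** *Suppose a CRN with finite fuel $\Phi$ stably computes $f_0$. Then there are $g,h\in\mathcal K$ with $f_0=g-h$ on $(0,1]^d$ and $g(\mathbf 1)+h(\mathbf 1)\le2\Phi$. If $Y^\pm$ are never reactants, the bound is $\Phi$.*

*Proof.* Let $\gamma_j$ be the change in output per unit of reaction $j$. Put
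$$G(\mathbf u)=\mathbf c_0(Y^+)+\sum_j\max(\gamma_j,0)u_j,\qquad H(\mathbf u)=\mathbf c_0(Y^-)+\sum_j\max(-\gamma_j,0)u_j.$$
A path with flux $\mathbf u$ ends with output $G(\mathbf u)-H(\mathbf u)$.

The sum $G+H$ is at most the initial amount of $Y^\pm$, plus the amount produced, plus the amount consumed. The last term is at most the sum of the first two. So $G+H\le2\Phi$ on every path, and $G+H\le\Phi$ if $Y^\pm$ are never consumed.

For $\mathbf x\in(0,1]^d$, let $g(\mathbf x)$ and $h(\mathbf x)$ be the suprema of $G$ and $H$ over paths from $\mathbf a(\mathbf x)$. Any path flux $\mathbf u$ extends to a path flux $\mathbf u'\ge\mathbf u$ with correct output. Therefore
$$G(\mathbf u)\le G(\mathbf u')=H(\mathbf u')+f_0(\mathbf x)\le h(\mathbf x)+f_0(\mathbf x).$$
Thus $g\le h+f_0$. Symmetrically $h\le g-f_0$, so $f_0=g-h$.

If $G(\mathbf u)>g(\mathbf x)-\delta$, the same extension has both $G(\mathbf u')>g(\mathbf x)-\delta$ and $H(\mathbf u')>h(\mathbf x)-\delta$. So $g+h$ obeys the bounds found for $G+H$.

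It remains to show that $g$ and $h$ agree with members of $\mathcal K$. The species present in $\mathbf a(\mathbf x)$ are the same for all $\mathbf x\in(0,1]^d$. Close this set under adding the products of any reaction whose reactants it contains. Call the closure $\Lambda'$, and let $J$ be the set of reactions with all reactants in $\Lambda'$. Every path flux lies in
$$\mathcal P(\mathbf x)=\{\mathbf u\in\mathbb R_{\ge0}^J:\ \mathbf a(\mathbf x)+\mathbf M\mathbf u\ge0\}.$$

Conversely, running the reactions of $J$ one at a time, in the order found by the closure and in small enough amounts, gives a path after which all of $\Lambda'$ is present. Let $\mathbf w$ be its flux. For $\mathbf u\in\mathcal P(\mathbf x)$ and $0<\delta<1$, follow this path with its fluxes scaled by $\delta$, and then apply $(1-\delta)\mathbf u$ in one segment. This is a valid path with flux $\delta\mathbf w+(1-\delta)\mathbf u$. So path fluxes are dense in $\mathcal P(\mathbf x)$.

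Linear programming duality now gives
$$g(\mathbf x)=\mathbf c_0(Y^+)+\min\{\pi\cdot\mathbf a(\mathbf x):\ \pi\ge0,\ \ \pi\cdot(\mathbf r_j-\mathbf p_j)\ge\max(\gamma_j,0)\text{ for }j\in J\}.$$
The dual polyhedron does not depend on $\mathbf x$. The minimum is attained at one of its finitely many vertices, which are nonnegative and rational. Hence $g\in\mathcal K$, and likewise $h\in\mathcal K$. ∎

If $f_0$ is within $\varepsilon$ of the continuous function $f$, then $f'=g-h$ is within $\varepsilon$ of $f$ on the closed cube, by continuity. This proves (b). Taking $\varepsilon=0$ and using the last sentence of Lemma 4 completes (a). ∎

### C. Proof of Lemma 2

Let $f=g-h$ with $g,h\in\mathcal K$, and put $\varphi=g+h$. Along any line, the slopes of $g$ and $h$ only decrease. So wherever the slope of $f$ changes, the slope of $\varphi$ drops by at least the absolute value of that change.

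If a concave piecewise affine function $\psi$ on $[0,1]$ has slope drops $\mu_c$ at points $c$, then
$$\psi(p)-(1-p)\psi(0)-p\,\psi(1)=\sum_c\mu_c\min(p,c)\,(1-\max(p,c)).$$
For $p,c\in[1/4,3/4]$, the coefficient of $\mu_c$ is at least $1/16$.

Let $\omega_1,\dots,\omega_d$ be independent bits with means $p_1,\dots,p_d$, and set
$$e_i=\mathbb E\,\varphi(\omega_1,\dots,\omega_i,p_{i+1},\dots,p_d).$$
Applying the identity in coordinate $i$ gives $e_{i-1}-e_i\ge\kappa_i/16$. Since $e_0=\varphi(\mathbf p)\le\varphi(\mathbf 1)$ and $e_d\ge0$, summing over $i$ proves the lemma. ∎

### D. Proof of Lemma 3

Fix $k$, and abbreviate $V=V_k$, $\lambda=\lambda_k$ and $\mathbf b=\mathbf b_k$. All three are functions of $\mathbf t$.

An *observable* is a function $O$ from $\{0,1\}^n$ to a finite set. A program *tests $O$ with strength $\rho\in[0,1]$* if, for each $v$ in that set, it has a gate $\sigma_{O,v}$ such that for all $\mathbf t\ge0$,
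$$\sigma_{O,v}=V\ \text{ if }O(\mathbf b)=v,\qquad \sigma_{O,v}\ge V+\rho\lambda\ \text{ otherwise}.$$
For a value $v$ that never occurs, the gate $V+\sum_it_i$ will do. We use it in place of any empty minimum in a test. We need three rules.

**Rule 1 (linear forms).** *Let $\mathbb F$ be a field with $q$ elements, and let $\alpha_1,\dots,\alpha_n\in\mathbb F$. The observable $\sum_i\alpha_ib_i$ can be tested with strength $1$ using $O(n^2q)$ gates.*

Let $T(i,c,v)$ be the least value of $\sum_{j\in I}t_j$ over sets $I\subseteq\{1,\dots,i\}$ with $|I|=c$ and $\sum_{j\in I}\alpha_j=v$. Then $T(0,0,0)=0$ and
$$T(i,c,v)=\min\{T(i-1,c,v),\ t_i+T(i-1,c-1,v-\alpha_i)\}.$$
Entries with no admissible set are omitted. Which entries these are does not depend on $\mathbf t$.

Take $\sigma_{O,v}=T(n,k,v)$. If $O(\mathbf b)=v$, this equals $V$. Otherwise every admissible set exchanges at least one of the $k$ smallest entries for another entry, so its sum is at least $V+\lambda$.

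The same recurrence with all $\alpha_i=0$ computes $V_{k-1}$, $V_k$ and $V_{k+1}$.

**Rule 2 (functions of an observable).** *If $O$ is tested with strength $\rho$, then so is $\phi\circ O$ for any map $\phi$, using at most one more gate per possible value of $O$.*

For the value $v'$, take the minimum of $\sigma_{O,v}$ over all $v$ with $\phi(v)=v'$. Every term is at least $V$. If $\phi(O(\mathbf b))=v'$, one term equals $V$. Otherwise all terms are at least $V+\rho\lambda$.

**Rule 3 (polynomials).** *Let $q$ be a power of two, and let $\Delta\le q$. Suppose the values of $O$ are tuples of univariate polynomials over $\mathbb F$ of degree less than $\Delta$. Let $O_r$ be the evaluation of $O$ at $r\in\mathbb F$. If every $O_r$ is tested with strength $\rho$, then $O$ can be tested with strength $(1-\Delta/q)\rho$, using $O(q)$ more gates per possible value.*

Take
$$\sigma_{O,v}=\frac1q\sum_{r\in\mathbb F}\sigma_{O_r,\,v(r)}.$$
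If $O(\mathbf b)=v$, every term equals $V$. Otherwise the two tuples agree at fewer than $\Delta$ points. Those points contribute $V$ each, and all others contribute at least $V+\rho\lambda$.

**Encoding the circuit.** Convert the circuit for $P$ into a layered NAND circuit of width $O(s)$ and depth $D'=O(D)$, in which each gate reads only the preceding layer. Put $B=\lceil\sqrt{\log s}\,\rceil$. Choose $m=\Theta(\log s/\log\log s)$ so that $B^m$ is at least the width.

Let $q$ be the least power of two with $q\ge12mBD'$, and fix $A\subseteq\mathbb F$ with $|A|=B$. Index each layer by $A^m$, padding the input layer with zeros and the other layers with arbitrary NAND gates.

For $\alpha\in A^m$, let $\chi_\alpha$ be the polynomial of degree less than $B$ in each variable that equals $1$ at $\alpha$ and $0$ elsewhere on $A^m$. For $z\in\mathbb F^m$, define the observable
$$w_\ell(z)=\sum_{\alpha\in A^m}\chi_\alpha(z)\cdot(\text{value at position }\alpha\text{ of layer }\ell\text{ on input }\mathbf b).$$
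Each $w_0(z)$ is linear in $\mathbf b$, so Rule 1 tests it with strength $1$.

Suppose all $w_{\ell-1}(z)$ are tested, and write $w=w_{\ell-1}$. We obtain tests for layer $\ell$ in two steps.

**Step 1: pairs.** We test $(w(\beta),w(\gamma))$ for all $\beta,\gamma\in\mathbb F^m$ that agree in their first $j$ coordinates, for $j=m,m-1,\dots,0$. For $j=m$ we have $\beta=\gamma$, and Rule 2 applies.

Now let $\beta,\gamma$ agree in their first $j-1$ coordinates. Replace coordinate $j$ of both by the same indeterminate. This gives an observable consisting of two univariate polynomials of degree less than $B$.

Each evaluation of this observable is a pair whose arguments agree in their first $j$ coordinates, and so is already tested. Rule 3 therefore tests the pair of polynomials. Evaluating the first at $\beta_j$ and the second at $\gamma_j$ gives $(w(\beta),w(\gamma))$, which Rule 2 tests.

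**Step 2: sums.** Let gate $\alpha$ of layer $\ell$ read positions $\alpha'$ and $\alpha''$. For $z\in\mathbb F^m$, put
$$Q_z(\beta,\gamma)=\big(1-w(\beta)w(\gamma)\big)\sum_{\alpha\in A^m}\chi_\alpha(z)\,\chi_{\alpha'}(\beta)\,\chi_{\alpha''}(\gamma).$$
This has degree less than $2B$ in each of its $2m$ variables. Its sum over $A^{2m}$ is $w_\ell(z)$.

For $j=2m,\dots,0$ and all $r_1,\dots,r_j\in\mathbb F$, we test the partial sum
$$Q_z^{(j)}(r_1,\dots,r_j)=\sum_{\eta\in A^{2m-j}}Q_z(r_1,\dots,r_j,\eta).$$
For $j=2m$, this is a fixed function of a pair tested in Step 1, so Rule 2 applies. To pass from $j$ to $j-1$, use Rule 3 to test the univariate polynomial $Q_z^{(j)}(r_1,\dots,r_{j-1},\cdot)$. Then use Rule 2 to test its sum over $A$. At $j=0$ we have tested $w_\ell(z)$.

**Strength and size.** Each layer uses $3m$ successive rounds of Rule 3, with $\Delta\le2B$. The output $P(\mathbf b)$ is one of the values $w_{D'}(\alpha)$. It is therefore tested with strength at least
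$$(1-2B/q)^{3mD'}\ge1-6mBD'/q\ge1/2.$$

Each round treats at most $q^{3m}$ observables, each with at most $q^{2B}$ possible values. The number of gates is thus
$$O\big(mD'q^{3m+2B+1}+n^2q^{m+1}\big).$$
Since $B=O(m)$ and $\log q=O(\log D+\log\log s)$, this is bounded by (2).

**Removing the error.** Let $\sigma$ be the gate testing $P(\mathbf b)=0$. If $P(\mathbf b)=0$, then $2\sigma=2V$. If $P(\mathbf b)=1$, then $2\sigma\ge2V+\lambda$. Since $V_{k-1}+V_{k+1}=2V+\lambda$, we get
$$\min(2\sigma,\ V_{k-1}+V_{k+1})=2V+\lambda P(\mathbf b).\qquad∎$$

### E. Proof of Theorem 2

**Part (a).** Put $\xi_0=0$ and $\xi_i=Nx_i$. Let $\mathbf t$ have the $n=(d+1)(2N+2)$ entries
$$t_{i,j}=\xi_i+j,\qquad 0\le i\le d,\quad 0\le j\le2N+1.$$
A concave program computes them with $O(dN)$ additions.

For $N-1\le\theta\le2N+1$, the number of entries of row $i$ that are at most $\theta$ is
$$n_i(\theta)=\lfloor\theta-\xi_i\rfloor+1.$$
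Writing $\{\theta\}$ for the fractional part of $\theta$, we obtain
$$n_0(\theta)-n_i(\theta)=\lceil\xi_i-\{\theta\}\rceil. \tag{3}$$

Let $k_0=(d+1)(N+1)$ and $\tau=t_{(k_0)}$. At most $(d+1)N$ entries are less than $N$, and at least $k_0$ entries are at most $2N$. So $N\le\tau\le2N$.

For $\theta\in[N-1,2N]$, replacing $\theta$ by $\theta+1$ increases $\sum_in_i(\theta)$ by exactly $d+1$. It follows that $t_{(k_0+d+1)}=\tau+1$.

For $\mathbf b\in\{0,1\}^n$, define
$$y_i(\mathbf b)=\sum_jb_{0,j}-\sum_jb_{i,j},$$
clipped to $\{0,\dots,N\}$. When $t_{(k)}<\theta<t_{(k+1)}$, the entries at most $\theta$ are exactly those indicated by $\mathbf b_k$. The right side of (3) has period $1$ in $\theta$, so we may evaluate (1) over $[\tau,\tau+1]$. This gives
$$\widehat F(\mathbf x)=\sum_{k=k_0}^{k_0+d}\lambda_k\,F(\mathbf y(\mathbf b_k)). \tag{4}$$

Write $F(\mathbf y(\mathbf b))=\sum_{j\ge0}2^{-j}P_j(\mathbf b)$ in binary. There are at most $s$ digits. Counting, subtraction and clipping have polynomial-size circuits of logarithmic depth. Hence each $P_j$ has a circuit of size $s^{O(1)}$ and depth $D+O(\log s)$.

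By Lemma 3, a concave program of size (2) computes
$$g=\sum_j2^{-j}\sum_{k=k_0}^{k_0+d}\big(2V_k+\lambda_kP_j(\mathbf b_k)\big),\qquad h=\sum_j2^{-j}\sum_{k=k_0}^{k_0+d}2V_k.$$
By (4), $g-h=\widehat F$. For each $k$ in these sums,
$$V_k\le k\,t_{(k)}\le(d+1)(N+2)(2N+1)\le9(d+1)N^2.$$
Therefore $h\le36(d+1)^2N^2$ and $g\le h+1$ on the cube. Lemma 1 completes the proof.

**Part (b).** Let $F$ be parity. Suppose $\{\xi_i\}$ is nonzero and differs from the fractional parts of the other coordinates. Differentiating (1) gives
$$\partial_i\widehat F=N\big(F(\mathbf y+\mathbf e_i)-F(\mathbf y)\big)=N(-1)^{y_1+\dots+y_d},\qquad y_j=\lceil\xi_j-\{\xi_i\}\rceil.$$

Choose $\mathbf p\in(1/4,3/4)^d$ so that the numbers $Np_j$ have distinct nonzero fractional parts. Consider a line in direction $i$ as in Lemma 2. For each $j>i$, as $x_i$ crosses a point of $p_j+\mathbb Z/N$, exactly one coordinate of $\mathbf y$ changes, and it changes by one. So the slope changes by $2N$.

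The interval $(1/4,3/4)$ contains at least $\max(1,\lceil N/2\rceil-1)\ge N/4$ such points for each $j$. We may thus take $\kappa_i=(d-i)N^2/2$, and Lemma 2 gives
$$\|\widehat F\|\ge d(d-1)N^2/64.$$

If $d=1$ and $N\ge2$, the slope changes by $2N$ at each interior multiple of $1/N$. At least $N/4$ of these lie in $(1/4,3/4)$, so $\|\widehat F\|\ge N^2/32$. With $N=2^k$, this is the tent map example of Section 2C.

In both cases, Theorem 1(b) gives the claim. ∎

### F. Proof of Theorem 3

**Part (a).** Round $L$ up to a power of two. Let $R$ be least with $2L\,2^{-R}\le\varepsilon$. For $0\le r\le R$, we choose a dyadic-valued function $F_r$ on $\{0,\dots,2^r\}^d$ with
$$|F_r(\mathbf y)-f(\mathbf y/2^r)|\le L2^{-r}.$$

These functions can be chosen to have Boolean circuits of size $s^{O(1)}$ and depth $O(D\log s)$. Indeed, after denominators are cleared, all values in the neural network are integers with $s^{O(1)}$ bits. Each layer needs multiplication by constants, iterated addition and a sign test, all of which have logarithmic depth. The final division by a known constant is done approximately, by multiplying by a fixed dyadic number.

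Every grid point used in (1) lies within one mesh width of $\mathbf x$ in each coordinate. Hence
$$|\widehat F_R-f|\le2L\,2^{-R}\le\varepsilon.$$

For $r\ge1$, transfer $F_{r-1}$ to the finer grid by
$$F'_{r}(\mathbf y)=\tfrac12\big(F_{r-1}(\lceil\mathbf y/2\rceil)+F_{r-1}(\lfloor\mathbf y/2\rfloor)\big).$$
Then $\widehat{F'_r}=\widehat F_{r-1}$. To see this, put $\xi=2^{r-1}x_i$ and $y=\lceil2\xi-\theta\rceil$. We have
$$\lceil y/2\rceil=\lceil\xi-\theta/2\rceil,\qquad \lfloor y/2\rfloor=\lceil\xi-(\theta+1)/2\rceil.$$
So the two terms supply the two halves of the integral defining $\widehat F_{r-1}$.

Put $E_0=F_0$ and $E_r=F_r-F'_r$, so that $\widehat F_R=\sum_r\widehat E_r$. The two coarse points used in $F'_r(\mathbf y)$ lie within $2^{-r}$ of $\mathbf y/2^r$. The two approximation errors and the Lipschitz condition give
$$|E_r|\le L2^{-r}+2L2^{-r}+L2^{-r}=4L2^{-r}.$$
The bound also holds for $r=0$, since $|F_0|\le1+L$.

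Split $E_r=4L2^{-r}(E_r^+-E_r^-)$ into positive and negative parts, with $E_r^\pm$ taking values in $[0,1]$. These functions also have circuits of size $s^{O(1)}$ and depth $O(D\log s)$.

SI Appendix E gives concave programs of size (2) computing $g_r^\pm$ and $h_r^\pm$, both bounded by $O(d^24^r)$, with $\widehat{E_r^\pm}=g_r^\pm-h_r^\pm$. Set
$$g=\sum_{r=0}^R4L2^{-r}(g_r^++h_r^-),\qquad h=\sum_{r=0}^R4L2^{-r}(h_r^++g_r^-).$$
The coefficients are powers of two, so a concave program of size (2) computes $g$ and $h$. We have $g-h=\widehat F_R$ and
$$g(\mathbf 1)+h(\mathbf 1)=O(d^2L2^R)=O(d^2L^2/\varepsilon).$$
Lemma 1 finishes the proof.

**Part (b).** Return to the original $L$. Let $m$ be the largest power of two with $m\le L/(8\varepsilon)$, so that $m\ge2$ and $m>L/(16\varepsilon)$. Define
$$\psi(t)=L\cdot\operatorname{dist}(t,\mathbb Z/m),\qquad f(\mathbf x)=\max_i\psi(x_i).$$
This function is $L$-Lipschitz and takes values in $[0,1/2]$. Iterated tent maps followed by a maximum compute it with $O(d\log m)$ nodes.

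Take $\mathbf p=(1/2,\dots,1/2)$. Since $\psi$ vanishes at $0$, $1/2$ and $1$, the restriction of $f$ to every line in Lemma 2 is $\psi$. The interval $[1/4,3/4]$ consists of $m$ intervals of length $1/(2m)$, on which the slope of $\psi$ alternates between $L$ and $-L$.

Let $f'$ be continuous, piecewise rational affine and within $\varepsilon$ of $f$. Its mean slope on each such interval differs from that of $\psi$ by at most $4m\varepsilon\le L/2$. So its bending on each line is at least $(m-1)L\ge mL/2$.

Lemma 2 gives $\|f'\|\ge dmL/32$. By Theorem 1(b), the fuel is at least $dmL/64\ge dL^2/(1024\varepsilon)$. ∎

**Sharpness of (b) without a size limit.** Let $f$ be as in (a), and put $K=L^2/(2\varepsilon)$. Let $\mathbf y$ range over a fine rational grid in the cube that contains $\mathbf 1$. Define
$$g(\mathbf x)=\min_{\mathbf y}\Big[f(\mathbf y)+K\sum_i\big(y_i^2+2(1-y_i)x_i\big)\Big],$$
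and define $h$ in the same way without the term $f(\mathbf y)$. Then $g,h\in\mathcal K$ and $g(\mathbf 1)+h(\mathbf 1)\le2Kd+1$. Also,
$$g(\mathbf x)-h(\mathbf x)=\min_{\mathbf y}\big[f(\mathbf y)+K\|\mathbf x-\mathbf y\|_2^2\big]-\min_{\mathbf y}K\|\mathbf x-\mathbf y\|_2^2.$$
Since $Kz^2-Lz\ge-L^2/(4K)=-\varepsilon/2$ for all $z$, this is within $\varepsilon$ of $f$ once the grid is fine enough. By Theorem 1(a), fuel $dL^2/\varepsilon+2$ suffices. ∎
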